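# Recovering the Dynamics of a Contextual MDP from Decisions Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Inverse Reinforcement Learning (IRL) in Contextual MDPs when the reward mapping, the transition kernel and the discount factor are all unknown. The agent sees only which actions an optimal expert chooses in each context. We show that a low-dimensional context is enough to recover the model behind these choices. (1) Under a diversity condition, we characterize all models that explain the expert. For connected dynamics in which every transition can be avoided, the kernel and the discount factor are unique among such models, and a candidate's error is at most proportional to its miss rate. (2) For every kernel, $d=O(\log(|S||A|)/(1-\gamma)^2)$ random base rewards satisfy the condition. A matching lower bound shows that this context dimension is necessary in the worst case.

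## 1 Introduction

Consider a clinician whose treatment plan depends on a patient's age and weight. The plan reflects what she wants for the patient, and also what she believes each drug will do. Records of patient outcomes can tell us what the drugs actually do. They cannot tell us what she believes, or how far ahead she plans.

Korsunsky et al. [2019] model such an expert with Contextual IRL (COIRL), building on Amin et al. [2017]. A context mixes $d$ unknown base rewards, and all contexts share one transition kernel. They take the kernel as given and regard its estimation as a separate, earlier task. We ask whether that task is separate after all: *do the expert's decisions already determine the dynamics, and how many context dimensions does this take?*

There is reason to expect a negative answer, since behavior usually cannot separate preferences from beliefs or from the planner [Magnac and Thesmar, 2002; Armstrong and Mindermann, 2018]. Positive results therefore give the observer more information. Richens et al. [2025] recover dynamics from policies for known multi-step goals. Letcher et al. [2026] use Q-values for known rewards. Reddy et al. [2018] fit beliefs on tasks with known rewards, and report that unknown rewards usually make the problem too hard in practice. Econometric results on beliefs and discounting use choice probabilities, which carry cardinal information [An et al., 2018; Abbring and Daljord, 2020].

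The closest result is due to Batra [2026]. It assumes a fixed discount factor and access to the optimal actions for *every* state-action reward, each known to the observer. It identifies the kernel up to a linear change of value coordinates.

We replace this $|S||A|$-dimensional family of known rewards by an unknown family of logarithmic dimension. We obtain (1) an exact and stable description of what the decisions determine (Theorems 1 and 2), and (2) matching upper and lower bounds on the number of random base rewards required (Theorems 3 and 4). As a consequence, an online agent learns the kernel to accuracy $\epsilon$ from $O(\log^2(1/\epsilon))$ demonstrations without seeing a transition. The constant in this last bound depends on the instance.

## 2 Problem formulation and notation

**Contextual MDPs:** The state and action sets are finite, with $|A|\ge2$. Elements of $\mathcal I=S\times A$ are called *pairs*. A *model* is a triple $M=(P,\gamma,R)$, with kernel $P\in\mathbb R^{\mathcal I\times S}$, discount factor $\gamma\in(0,1)$, and base rewards given by the columns of $R\in\mathbb R^{\mathcal I\times d}$. The reward in context $c\in\Delta_{d-1}$ is $Rc$. The linear setting $c^TW\phi(s)$ is the case $R_{(s,a)}=(W\phi(s))^T$. We also allow rewards to depend on the action, and we do not assume that the features are known. Let $H=1/(1-\gamma)$.

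Define the matrix $L$ by
$$(LV)(s,a)=V(s)-\gamma\sum_tP(t|s,a)V(t).$$
For a reward $r\in\mathbb R^{\mathcal I}$, the *gap* $z(r)=LV_r^*-r$ has entries $V_r^*(s)-Q_r^*(s,a)$. By Bellman's equation, it is the only vector of the form $LV-r$ that is nonnegative and has a zero at every state. We denote its zero set by $\mathrm{Opt}(r)$.

A deterministic policy $\pi$ is identified with its set of pairs, and is optimal when $\pi\subseteq\mathrm{Opt}(r)$. For a stationary randomized policy $\sigma$, the *advantage* is $\mathrm{Adv}^\sigma_c=Rc-LV_c^\sigma$. Adding $LV$ to a reward is potential shaping [Ng et al., 1999] and leaves the gap unchanged.

**COIRL without dynamics:** The expert plays an optimal policy of $M$ in each context. The *miss rate* $m=m(M')$ of a candidate $M'=(P',\gamma',R')$ is the probability, for a uniform context, that the expert's policy is not optimal in $M'$. It is at most $|S|$ times the average fraction of states on which an optimal policy of $M'$ disagrees with the expert. Primes always refer to the candidate.

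Candidates range over a compact set of models $\mathcal M$. We write $O(m)$ for a quantity of norm at most $C\,m(M')$, where $C$ depends only on $M$ and $\mathcal M$. "Bounded" means bounded by such a constant.

## 3 Methods

We first describe what the decisions determine. We then bound the context dimension that this requires, and finish with an online algorithm. The proofs are in the appendices.

### 3.1 Models that explain the expert

We use two conditions on the expert's model, and impose neither on the candidates.

**Diversity:** For every randomized policy $\sigma$ and any one or two pairs to which $\sigma$ gives probability zero, some context makes the advantages of these pairs simultaneously positive.

**General position:** For every interior context $c_0$ and every policy $\pi$ that is optimal at $c_0$, the linear functions $c\mapsto\mathrm{Adv}^\pi_c(e)$, $e\in\mathrm{Opt}(Rc_0)\setminus\pi$, are linearly independent.

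General position makes the expert's policy unique in almost every context. The name "diversity" follows an axiom with a similar role in static choice [Gilboa and Schmeidler, 2003].

**Theorem 1.** *Let $M$ be diverse and in general position. For every $M'\in\mathcal M$ there are bounded matrices $D,G,\Psi$, with $D$ diagonal and nonnegative, such that*
$$DL=L'G+O(m),\qquad R'=DR+L'\Psi+O(m).\tag{1}$$
*A model has miss rate zero if and only if it satisfies (1) without error terms. In that case $z'(R'c)=Dz(Rc)$ for every $c\in\mathbb R^d$, including those outside the simplex.*

Here $\Psi$ is shaping, and $G$ is the change of value coordinates found by Batra [2026]. The only further ambiguity is $D$, which gives each pair one unit of measurement, shared by all contexts.

The proof starts from the observation that one decision boundary bends where it crosses another. Rolnick and Kording [2020] use such bends to read off the weights of ReLU networks. In an MDP, each bend depends on the actions at all other states, and low-dimensional contexts may reveal few policies. The main step (Lemma 3) extends agreement from the observed rewards to all rewards. It examines the nearest reward at which the two models disagree and extracts a violation of diversity.

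**Exact recovery:** Call a kernel *avoidable* if, for all states $s,t$, including $t=s$, some action has $P(t|s,a)=0$. Call it *connected* if the graph with an edge $s\to t$ whenever some action has $P(t|s,a)>0=P(s|s,a)$ is strongly connected. Call a model *trivial* if $R'=L'\Psi$ for some $\Psi$, so that every policy is always optimal.

**Theorem 2.** *Let $M$ be diverse, in general position, avoidable and connected. Let every model in $\mathcal M$ be avoidable and nontrivial. Then every $M'\in\mathcal M$ satisfies*
$$P'=P+O(m),\qquad\gamma'=\gamma+O(m),\qquad R'=\alpha R+L\Psi+O(m)$$
*for some $\alpha>0$ and $\Psi$. In particular, any avoidable nontrivial model that explains the expert has the true kernel and discount factor.*

The support of $P$ need not be known. Section 4 shows that some restriction such as avoidability is necessary.

### 3.2 The required context dimension

The next theorem fixes the dynamics and draws the base rewards at random. The agent is not told the draw. Since rescaling $R$ changes no decision, a constraint such as $\|W\|_\infty\le1$ can be imposed afterwards.

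**Theorem 3.** *There is a universal constant $C$ such that, in each of the following cases, $M$ is diverse and in general position with probability at least $1-\delta$.*

*(a) The kernel is arbitrary, the entries of $R$ are independent standard Gaussians, and*
$$d\ge CH^2\log(|S||A|/\delta).$$

*(b) Rewards depend only on the state, through a matrix $\tilde R\in\mathbb R^{S\times d}$ of independent standard Gaussians. Every set of at most $2d$ rows of $P$ is linearly independent. For some $p>0$, $\|P^Tx\|_\infty\ge p\|x\|_\infty$ whenever $x$ is supported on the pairs of two states. Finally,*
$$d\ge C(H\Lambda/p)^2\log(|S|/\delta),\qquad\text{where }\Lambda=\max_t\sum_s\max_aP(t|s,a).$$

In (a), the product of the logarithm and the squared horizon cannot be improved in general.

**Theorem 4.** *There are universal constants $\kappa,H_0>0$ with the following property. Let $H\ge H_0$, and let $n$ be a power of two with $H^6\le n\le2^H$. There is an avoidable connected kernel $P$ with two actions and $4n^2-n+1$ states such that, if $R$ is Gaussian as in Theorem 3(a) and*
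$$d\le\kappa H^2\log|S|,$$
*then with probability at least $0.99$ a different avoidable connected kernel gives the same optimal actions in every context.*

### 3.3 Online learning of the dynamics

We use the supervised protocol of COIRL with zero tolerance and independent uniform contexts. An approval tells the agent the expert's policy, so a demonstration is needed only after a mistake.

> **Algorithm 1: COIRL without dynamics**
>
> **for** $t=1,2,\dots$ **do**
> 1. Choose $M_t\in\mathcal M$ whose lexicographically first optimal policy equals the expert's at $c_1,\dots,c_{t-1}$.
> 2. Observe $c_t$ and propose the first optimal policy of $M_t$.
> 3. If the proposal is not optimal, receive the expert's policy.

**Corollary 1.** *Assume the conditions of Theorem 2 and $M\in\mathcal M$. After $T\ge2$ rounds, the expected error in $(P,\gamma)$ is $O(\log T/T)$, and the expected number of demonstrations is $O(\log^2T)$. The constants depend on $M$ and $\mathcal M$.*

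By comparison, estimating a fixed transition probability in $(0,1)$ from $T$ sampled transitions leaves an error of order $T^{-1/2}$.

## 4 Examples

**Deterministic navigation:** A strongly connected deterministic MDP in which every state has two different successors is avoidable and connected. Theorems 2 and 3(a) then recover its whole transition graph.

**State rewards:** Let each pair move uniformly to its neighbors in a bounded-degree unique-neighbor expander between pairs and states. Every small set of rows has a column that meets exactly one of them, so small sets of rows are linearly independent. The rows at two states form only boundedly many patterns, so $p$ and $\Lambda$ are constants. For large $|S|$, Theorem 3(b) applies with $d=O(H^2\log|S|)$.

**Three base rewards:** Let $|A|=2$ and $d=3$. Choose $R$ so that the lines $(R_{(s,1)}-R_{(s,2)})c=0$ cross pairwise inside the simplex. Contexts in the four quadrants at each crossing witness diversity when $\gamma=0$. By continuity they do so for every kernel when $\gamma$ is small. Almost every such $R$ is in general position (Appendix C). Thus Theorem 1 can apply to a two-parameter family of contexts, whatever the number of states.

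**Forced resets:** Fix a state distribution $\xi$ and $\gamma'\in(\gamma,1)$, and set $\gamma'P'=\gamma P+(\gamma'-\gamma)\mathbf1\xi^T$. This shifts all values by a constant and changes no decision. A patient expert who believes in unavoidable resets therefore cannot be distinguished from an impatient one.

## 5 Discussion

The contextual structure of COIRL was introduced to generalize rewards across contexts. It also determines the expert's dynamics. Korsunsky et al. [2019] caution that the miss rate measures imitation and may say little about the latent model. Under the conditions of Theorem 2, it bounds the error in that model linearly.

The results have three limitations. The expert is exactly optimal and reports whole policies. We give no polynomial bound on the constants in $O(m)$ or on the running time of Algorithm 1. Finally, the lower bound matches Theorem 3(a) only when the number of states lies between a polynomial and an exponential in $H$.

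## A Proof of Theorem 1

We use the tableau of the simplex method. For a deterministic policy $\pi$, a subscript $\pi$ selects its rows. The matrix $L_\pi=I-\gamma P_\pi$ has a nonnegative inverse. Put
$$T^\pi=LL_\pi^{-1},\qquad Z^\pi=T^\pi R_\pi-R.$$
The vectors $z=LV-Rc$ are exactly those that satisfy
$$z=T^\pi z_\pi+Z^\pi c.\tag{2}$$
Also $Z^\pi c=-\mathrm{Adv}^\pi_c$, so $\pi$ is optimal exactly when $Z^\pi c\ge0$. We drop the superscript when $\pi$ is fixed. The candidates' tableaux are bounded, by compactness.

For a pair $e\notin\pi$ at state $s$,
$$Z_e\ne0,\qquad T_{e,s}\ge1-\gamma,\qquad T'_{e,s}\ge1-\gamma'.\tag{3}$$
The first claim follows from diversity. For the others, column $s$ of $L_\pi^{-1}$ is a vector $h$ of discounted visit counts to $s$, so $0\le h\le h(s)$ and $h(s)\ge1$. Hence $T_{e,s}=h(s)-\gamma P_eh\ge1-\gamma$, and likewise for $M'$.

A *face* is a set $F\subseteq\mathcal I$ that contains a policy. A state is *active* if $F$ has at least two pairs there. Define the subspace
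$$\mathcal Z_F=\{(z_F,c):\ z=LV-Rc,\ V\in\mathbb R^S,\ c\in\mathbb R^d,\ z_e=0\text{ for }e\in F\text{ at inactive states}\}.$$
Call $F$ *good* if, for each $M'\in\mathcal M$, there are multipliers $D_e\ge0$ such that $(Dz_F,c)$ is within $O(m)$ of $\mathcal Z'_F$ for all unit vectors $(z_F,c)\in\mathcal Z_F$. Otherwise call $F$ *bad*.

Fix any $\pi\subseteq F$. By (2), both subspaces are graphs of bounded linear maps of $c$ and the active coordinates of $z_\pi$. The distance to such a graph is comparable to the residual in its equations. Thus $F$ is good if and only if nonnegative multipliers can be chosen with
$$Z'_e=D_eZ_e+O(m),\tag{4}$$
$$T'_{e,t}\,D_{(t,\pi(t))}=D_eT_{e,t}+O(m)\tag{5}$$
for all $e\in F\setminus\pi$ and all active $t$. In particular, this criterion does not depend on the choice of $\pi$.

By (3), equation (4) determines $D_e$ up to $O(m)$. Equation (5) for any one pair $e$ at $t$ then determines $D_{(t,\pi(t))}$ up to $O(m)$. All these multipliers are bounded.

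**Lemma 1.** *(a) A face contained in a good face is good. (b) If $\pi\subseteq F$ and $\pi\cup\{e,f\}$ is good for all $e,f\in F\setminus\pi$, possibly equal, then $F$ is good.*

*Proof.* For (a), choose $\pi$ in the smaller face. Its equations are among those of the larger face.

For (b), take $D_e$ from the face $\pi\cup\{e\}$. For each active $t$, fix a pair $f_t\in F\setminus\pi$ at $t$ and take $D_{(t,\pi(t))}$ from $\pi\cup\{f_t\}$. Equation (5) for $(e,t)$ holds with the multipliers of $\pi\cup\{e,f_t\}$. These differ from the chosen ones by $O(m)$. ∎

**Lemma 2.** *If $c_0$ is an interior context, then $F=\mathrm{Opt}(Rc_0)$ is good.*

*Proof.* Decisions are invariant under scaling $c$, so we work in the open positive orthant. In a fixed bounded region, the missed contexts have volume $O(m)$.

*Boundaries give (4).* Fix $\pi\subseteq F$ and $e\in F\setminus\pi$. Let $\pi^e$ be $\pi$ switched to $e$. By general position, we can perturb $c_0$ to a point $c_1$ with $\mathrm{Opt}(Rc_1)=\pi\cup\{e\}$. Near $c_1$, the expert plays $\pi$ where $Z_ec>0$ and $\pi^e$ where $Z_ec<0$.

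In $M'$, optimality of $\pi$ requires $Z'_ec\ge0$. Optimality of $\pi^e$ requires $Z'_ec\le0$, since (2) then gives $0=T'_{e,s}z'_{(s,\pi(s))}+Z'_ec$, where $s$ is the state of $e$. So the points near $c_1$ with $(Z_ec)(Z'_ec)<0$ have volume $O(m)$.

Write $u=Z_e/\|Z_e\|$ and $Z'_e=\beta u+w$ with $w\perp u$. Consider points $x+\tau u$, where $|\tau|<\tau_0$ and $x$ lies in a small ball $U\subset u^\perp$ around $c_1$. The signs differ when $\tau(\beta\tau+w\cdot x)<0$.

If $\beta<0$, this holds on at least half of the cylinder. Then $m$ is bounded below, and (4) holds with $D_e=0$. If $\beta\ge0$, it holds on an interval of $\tau$ whose length is at least a constant times $|w\cdot x|$, because $\beta$ and $w$ are bounded. The map $w\mapsto\int_U|w\cdot x|\,dx$ is a norm on $u^\perp$. Hence $w=O(m)$, which proves (4) for every policy in $F$.

*Bends give (5).* Fix an active state $t$ and a pair $f\in F\setminus\pi$ at $t$. Set
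$$D_{(t,\pi(t))}=D_fT_{f,t}/T'_{f,t},$$
which gives (5) for $f$. For any other $e\in F\setminus\pi$, equation (2) gives the pivot formula
$$Z^{\pi^f}_e=Z_e-\rho Z_f,\qquad\rho=T_{e,t}/T_{f,t},$$
and likewise in $M'$. Apply (4) at $\pi^f$, with multiplier $D^*$, and at $\pi$:
$$D^*(Z_e-\rho Z_f)=D_eZ_e-\rho'D_fZ_f+O(m).$$
The rows $Z_e,Z_f$ are linearly independent. Therefore $D^*=D_e+O(m)$ and $\rho'D_f=\rho D_e+O(m)$. Multiplying the last equation by $T_{f,t}$ gives (5). ∎

**Lemma 3.** *The face $\mathcal I$ is good.*

*Proof.* The inequalities in the diversity condition are strict. Each witnessing context can thus be taken interior, and it works for a neighborhood of $\sigma$. By compactness, finitely many interior contexts witness all instances of the condition. Let $K$ be their convex hull.

Suppose that $\mathcal I$ is bad, and put
$$\mathcal B=\{r\in\mathbb R^{\mathcal I}:\mathrm{Opt}(r)\text{ is bad}\}.$$
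This set contains $0$. It is closed by Lemma 1(a), since $r_n\to r$ implies $\mathrm{Opt}(r_n)\subseteq\mathrm{Opt}(r)$ for large $n$. It is disjoint from $RK$ by Lemma 2. Choose $r\in\mathcal B$ and $q\in RK$ at minimum Euclidean distance. Let $y=q-r\ne0$ and $F=\mathrm{Opt}(r)$.

Three kinds of perturbation keep $r$ in $\mathcal B$, and minimality gives a conclusion for each.

1. Adding $LV$ leaves the gap unchanged. Hence $L^Ty=0$.
2. For $g\notin F$, a small change of $r_g$ leaves $F$ unchanged. Hence $y_g=0$.
3. If $g\in F$ and $F\setminus\{g\}$ is a bad face, lowering $r_g$ changes the optimal set to that face. Hence $y_g\ge0$.

The first two conclusions give $\langle y,r\rangle=\langle y,LV_r^*-z(r)\rangle=0$. Since $q$ is the projection of $r$ onto the convex set $RK$,
$$\langle y,Rc\rangle\ge\langle y,q\rangle=\|y\|^2>0\qquad\text{for all }c\in K.\tag{6}$$

Let $\pi$ select, at each state, a pair of $F$ with the largest entry of $y$. By Lemma 1(b), some face $\pi\cup\{e,f\}\subseteq F$ is bad. Removing any other pair from $F$ leaves a bad face, by Lemma 1(a). The third conclusion therefore shows that
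$$B=\{g\in F\setminus\pi:y_g<0\}\subseteq\{e,f\}.$$

At each state, the entries of $y$ outside $B$ have a common sign. Indeed, if the entry on $\pi$ is nonnegative, they are all nonnegative. If it is negative, every other pair of $F$ at that state is in $B$. Thus, outside $B$, we can write $y(s,a)=\nu(s)\sigma(a|s)$, where $\sigma$ is a randomized policy that vanishes on $B$. Where $\nu(s)=0$, let $\sigma$ follow $\pi$.

If $B$ were empty, then $0=L^Ty=(I-\gamma P_\sigma)^T\nu$ would force $y=0$. So $B$ has one or two elements. By diversity, their advantages over $\sigma$ are positive at some $c\in K$. Advantages average to zero under $\sigma$ at every state, so
$$\langle y,Rc\rangle=\langle y,\mathrm{Adv}_c^\sigma\rangle=\sum_{g\in B}y_g\,\mathrm{Adv}^\sigma_c(g)<0.$$
This contradicts (6). ∎

**Proof of Theorem 1.** Every state is active in $\mathcal I$. Apply Lemma 3 to the vectors $(LV,0)$ and $(-Rc,c)$, with $V$ and $c$ ranging over the standard bases. This gives (1). The matrices $G$ and $\Psi$ are bounded because $D$ and $(L'_\pi)^{-1}$ are.

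Taking $\mathcal M=\{M'\}$ shows that miss rate zero implies the exact equations. Conversely, the exact equations give
$$Dz(Rc)=L'(GV^*_{Rc}+\Psi c)-R'c.$$
The left side is nonnegative and has a zero at every state, so it equals $z'(R'c)$. It vanishes on the expert's policy. ∎

## B Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** We may assume that $m$ is below a small constant, since otherwise the claim follows from compactness. Take $D,G,\Psi$ from (1).

*The matrix $G$ is nearly diagonal.* Its column $t$, denoted $v$, satisfies
$$(L'v)(s,a)=D_{(s,a)}\big(\mathbf 1\{s=t\}-\gamma P(t|s,a)\big)+O(m).$$
On a policy that avoids $t$ under $P$, the right side is at least $-O(m)$. The inverse of $L'_\pi$ is nonnegative, so $v\ge-O(m)$. On a policy that avoids $t$ under $P'$, we obtain
$$v(s)\le\gamma'\max_{u\ne t}v(u)+O(m)\qquad\text{for all }s\ne t.$$
Hence $v(s)=O(m)$ for $s\neq t$. So $G=\mathrm{diag}(g)+O(m)$ for a bounded $g\ge0$, and
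$$D_{(s,a)}L_{(s,a),t}=L'_{(s,a),t}\,g_t+O(m).\tag{7}$$

*The scales are bounded below.* With $t=s$, equation (7) shows that $D_{(s,a)}$ and $g_s$ are within constant factors of each other, up to $O(m)$. Along an edge $s\to t$, it gives $g_s\le Cg_t+O(m)$. By connectivity, all entries of $D$ and $g$ are comparable in this sense. The distance from $R'$ to the subspace $\{L'\Psi\}$ is continuous and positive on $\mathcal M$, hence bounded below. By (1), $\|D\|$ is bounded below. So are all $D_e$ and $g_s$.

*The scales are equal.* Let $h_s=1/g_s$. For $t\ne s$, put
$$\tilde P(t|s,a)=\frac{\gamma P(t|s,a)}{1-\gamma P(s|s,a)}.$$
Each row of $\tilde P$ sums to at most $\gamma$, with equality if $P(s|s,a)=0$. Every state has such an action, and the same statements hold for $M'$. Dividing (7) by its case $t=s$ gives $\tilde P'(t|s,a)h_s=\tilde P(t|s,a)h_t+O(m)$. Sum over $t$ and maximize over $a$:
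$$\gamma'h_s=\max_a\sum_{t\ne s}\tilde P(t|s,a)h_t+O(m).$$
The maximum lies between $\gamma\min h$ and $\gamma\max h$. Evaluating at a minimizer and at a maximizer of $h$ gives $\gamma'=\gamma+O(m)$. For each action with $P(s|s,a)=0$, it follows that
$$\sum_tP(t|s,a)(h_t-\min h)\le h_s-\min h+O(m).$$
Start at a minimizer and follow edges. Connectivity gives $h_t=\min h+O(m)$ for all $t$.

Thus $G=\alpha I+O(m)$, with $\alpha$ bounded above and away from zero. Applying the first equation of (1) to the all-ones vector gives $D=\alpha I+O(m)$. Hence $L'=L+O(m)$, and all three claims follow. ∎

**Proof of Corollary 1.** Consider the sets of contexts on which a candidate's first optimal policy differs from the expert's. The entries of $Z^\pi$ are rational functions of the model. These sets are therefore defined by one Boolean combination of polynomial inequalities in the context and the parameters. Such a family has finite VC dimension $v$ [Goldberg and Jerrum, 1995].

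With probability $1-\delta$, every set in the family that contains none of $t\ge2$ independent samples has probability $O((v\log t+\log(1/\delta))/t)$ [Blumer et al., 1989]. Take $\delta=1/t$. The probability of a demonstration in the next round, and the expected miss rate, are then $O(\log t/t)$. Sum the first bound over $t$, and apply Theorem 2 to the second. ∎

## C Proof of Theorem 3

We use the standard sub-Gaussian bound. An average of $d$ i.i.d. variables, each bounded in absolute value by that of a standard Gaussian, deviates from its mean by more than $\eta$ with probability at most $2e^{-\kappa_0d\eta^2}$, for a universal $\kappa_0>0$.

**Part (a).** Fix $\pi$ and condition on $R_\pi$. The rows $Z_e=T_eR_\pi-R_e$, $e\notin\pi$, are independent nondegenerate Gaussians. Almost surely, any $d$ or fewer of them are linearly independent. At most $d-1$ can then vanish at one context, which proves general position.

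For a set $B$ of one or two pairs, let
$$w_i=\mathbf1\{R_{e,i}>0\text{ for all }e\in B\},\qquad u=Rw/d.$$
The mean of $u_e$ is $2^{-|B|}\sqrt{2/\pi}>0.19$ on $B$, and zero elsewhere. Take a union bound over at most $|\mathcal I|^3$ events. With probability $1-\delta$, every coordinate of every such $u$ is within $1/(20H)$ of its mean.

Let $\sigma$ vanish on $B$. Its values under the reward $u$ are at most $1/20$ in absolute value. Each pair in $B$ therefore has advantage at least $0.14-2/20>0$. The context $w/\|w\|_1$ witnesses diversity.

**Part (b).** For $e\notin\pi$ at state $s$, we have
$$Z_e=\gamma(P_{(s,\pi(s))}-P_e)L_\pi^{-1}\tilde R.$$
Any $d$ or fewer of these row differences are linearly independent. Almost surely, so are their images under $L_\pi^{-1}\tilde R$. General position follows as in (a).

For each state $t$ and each sign $\pm$, let $w_i=\mathbf1\{\pm\tilde R_{t,i}>0\}$ and $u=\tilde Rw/d$. The mean of $u$ is $\pm1/\sqrt{2\pi}$ at $t$ and zero elsewhere. With probability $1-\delta$, all coordinates of all these vectors are within $\eta=p/(25H\Lambda)$ of their means.

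Fix $\sigma$ vanishing on $B$, and a probability vector $\lambda$ on $B$. Let $x$ be $\lambda$ minus the vector that redistributes each mass $\lambda_e$ over the actions at the state of $e$ according to $\sigma$. Then $x$ is supported on the pairs of at most two states, $\|x\|_1\le2$ and $\|x\|_\infty\ge1/2$. Moreover,
$$\sum_{e\in B}\lambda_e\mathrm{Adv}^\sigma_c(e)=\gamma\,\nu^T\tilde Rc,\qquad\text{where }(I-\gamma P_\sigma)^T\nu=P^Tx.$$
The last equation gives $\|\nu\|_1\le2H$. Since $\Lambda\ge1$, it also gives $\|\nu\|_\infty\ge p/(4\Lambda)$.

Choose $t$ and the sign to match an entry of $\nu$ of largest magnitude. Then $\nu^Tu\ge0.39\|\nu\|_\infty-2H\eta>0$. So every mixture of the advantages is positive in some context. By the minimax theorem, a single context makes all of them positive. ∎

## D Proof of Theorem 4

**The kernel.** Write $n=2^j$. The states are a hub $s_0$, $n$ complete binary trees of depth $j$, and $n$ corridors. Each corridor has $n$ layers of two states.

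- At the hub, action $a$ moves to a uniform tree root. Action $b$ moves to a uniform state in the corridors' first layers.
- At an internal tree node, the two actions select the two children. At a leaf, one action stays and the other returns to the hub.
- In a corridor, the two actions select the two states of the next layer. In the last layer, they lead to the hub and to the first root.

The two actions always have disjoint supports, so the kernel is avoidable. It is also connected. We show that, with high probability, $b$ is not optimal in any context.

**The gap at the hub.** For a reward $r$, let $X(r)$ be the average, over trees, of the best return obtained by walking from the root to a leaf and staying there. Let $Y(r)$ be the average, over corridors, of $\sum_{i=0}^{n-1}\gamma^i\max_er_e$, where $e$ ranges over the four pairs in layer $i$. Since $\gamma^nH\le1$,
$$Q_r^*(s_0,a)-Q_r^*(s_0,b)\ge\gamma\big(X(r)-Y(r)\big)-3\|r\|_\infty.\tag{8}$$

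For a Euclidean unit vector $c$, the reward $Rc$ is standard Gaussian. In each tree, choose the leaf with the largest staying reward. The rewards on the way there have mean zero. Since $\gamma^j\ge\gamma^H\ge1/4$, we get $\mathbb EX\ge\kappa_1H\sqrt j$ for a universal $\kappa_1>0$. Also $\mathbb EY\le2H$.

Each term in the two averages is $H$-Lipschitz in the sup norm, and different terms use disjoint coordinates. So $X-Y$ is $2H$-Lipschitz in the sup norm and $(2H/\sqrt n)$-Lipschitz in the Euclidean norm. By Gaussian concentration, it falls more than $H$ below its mean with probability at most $e^{-n/8}$.

**All contexts at once.** The unit sphere has a $1/n$-net of size at most $(3n)^d$. For small $\kappa$ we have $d\le H^2j\le H^3\le\sqrt n$, so a union bound covers the net. Gaussian concentration also bounds the Euclidean norm of every row of $R$ by $\rho=\sqrt d+C_1\sqrt j$, for a universal $C_1$. For large $H_0$, both events hold together with probability at least $0.99$.

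Passing from a net point to a nearby unit vector changes $X-Y$ by at most $2H\rho/n\le H$. Thus, for every unit $c$, the right side of (8) at $r=Rc$ is at least
$$\gamma H(\kappa_1\sqrt j-4)-3\sqrt d-3C_1\sqrt j.$$
We have $j\ge6\log_2H$ and $d\le\kappa H^2\log|S|=O(\kappa H^2j)$. The bound is therefore positive when $H_0$ is large and $\kappa$ is small.

By homogeneity, the gap of $(s_0,b)$ is bounded away from zero on the simplex. Perturb the transition probabilities of this pair slightly, keeping their support. Each $V^*_{Rc}$ still solves Bellman's equation, with the same optimal actions. The new kernel is avoidable, connected and different from $P$. ∎
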